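\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}
\allowdisplaybreaks

\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\off}{\operatorname{off}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\Er}{E_{\mathrm r}}
\newcommand{\Esp}{E_{\mathrm{sp}}}
\newcommand{\Rcr}{R_{\mathrm{cr}}}
\newcommand{\Pe}{P_{\mathrm e}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\begin{document}

\title{The Reliability Function of Noncommuting Classical-Quantum Channels Below the Critical Rate}
\author{Claude}
\date{Autonomous unpublished manuscript}
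\maketitle

\begin{abstract}
Above the critical rate, the reliability function of a classical-quantum (c-q) channel is determined by its Petz--R\'enyi capacities of order $\alpha\ge1/2$. We go below the critical rate for two classes of mixed-state channels: all binary-input channels with noncommuting full-rank outputs, and almost all channels with real output matrices, for any number of inputs and any output dimension. For these channels the random-coding exponent remains exact on an interval strictly below the critical rate. Moreover, the sphere-packing exponent, which uses the orders $\alpha<1/2$, is not attained at any positive rate where it exceeds the random-coding exponent. The main tool is a stability theorem for decoders under product rotations of the output.
\end{abstract}

\section{Introduction}
The reliability function of a channel is the largest exponent with which the decoding error can vanish at a given rate. Let $W$ be a c-q channel, which assigns a density matrix $W_x$ on $\mathbb C^d$ to each letter $x$ of a finite alphabet $\cX$. Its reliability function is
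\[
E(R)\triangleq\limsup_{n\to\infty}-\tfrac1n\log \Pe^\star\big(n,\lceil e^{nR}\rceil\big),
\]
where $\Pe^\star(n,M)$ is the least average error probability of a code of length $n$ with $M$ messages. For $\alpha\in(0,1)$, the Petz--Augustin information and the Petz--R\'enyi capacity are
\begin{align}
I_\alpha(p)&\triangleq\min_{\sigma}\frac{1}{\alpha-1}\sum_x p_x\log\Tr\big[W_x^\alpha\sigma^{1-\alpha}\big],\label{eq:aug}\\
C_\alpha&\triangleq\max_p I_\alpha(p),
\end{align}
where $\sigma$ ranges over density matrices and $p$ over distributions on $\cX$. The capacity $C_\alpha$ is nondecreasing in $\alpha$. We write $R_\infty$ and $C$ for its limits at $0$ and $1$; the latter is the Holevo capacity. The random-coding and sphere-packing exponents are
\begin{align}
\Er(R)&\triangleq\sup_{1/2\le\alpha<1}\tfrac{1-\alpha}{\alpha}(C_\alpha-R),\\
\Esp(R)&\triangleq\sup_{0<\alpha<1}\tfrac{1-\alpha}{\alpha}(C_\alpha-R).
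\end{align}
For $R>R_\infty$ one has $\Er(R)\le E(R)\le\Esp(R)$. The lower bound was proved for pure states in \cite{BH} and in general in \cite{Renes,LY,CLiu}. The upper bound is due to Dalai \cite{Dalai}. Together they determine $E(R)$ above the \emph{critical rate}
\[
\Rcr\triangleq\inf\{R:\Esp=\Er\text{ on }[R,C]\}.
\]

These bounds motivated the mirror-descent algorithm of Lai and Cheng \cite{LC} for $C_\alpha$, as well as the methods of \cite{CTL,ChuLi}. The algorithm of \cite{LC} has a channel-independent stepsize for $\alpha\le1/2$, and the orders $\alpha<1/2$ enter the bounds only through $\Esp$. This raises the question of which of the computed quantities, if any, equals $E(R)$ once the two bounds separate.

\medskip
\noindent\textbf{Contributions.}
We answer this question near the critical rate for every binary-input channel with noncommuting full-rank outputs, and for almost every channel with real outputs. For each such channel there is an $\eta>0$ such that
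\[
E(R)=\Er(R)\qquad\text{for all }R\in[\Rcr-\eta,\,C].
\]
We also show that $E(R)<\Esp(R)$ at every positive rate with $\Er(R)<\Esp(R)$. Thus the orders $\alpha\ge1/2$ give the exact answer beyond the critical rate, and the orders $\alpha<1/2$ never do when they improve on them. Both statements are in Theorem~\ref{thm:main} and its corollaries. They follow from a new converse for constant-composition codes (Theorem~\ref{thm:converse}). That converse extends the sphere-packing curve to the left along a segment of slope $-1$, from every point at which the minimizer in \eqref{eq:aug} fails to commute with the outputs.

The closest earlier results are classical. Barg and McGregor \cite{BM} proved that random coding is exact on an interval below the critical rate for binary symmetric and Gaussian channels, over ranges of noise levels. Burnashev \cite{Bur} enlarged the binary range. These proofs combine bounds on the distance distribution with inclusion--exclusion over error events, a step that is unavailable for noncommuting outputs. For pure states, Dalai, Girardi and Lami \cite{DGL} showed that zero-error list codes need not reach $R_\infty$. We know of no earlier determination of $E(R)$ at positive rates below $\Rcr$ for noncommuting mixed outputs.

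Our proof borrows the Nussbaum--Szko\l a distributions \cite{NS}, as do \cite{Dalai,DW}. Its polynomial filter is in the spirit of the linear programming bound \cite{MRRW}, which was recently related to c-q channels in \cite{AG}. The way it accumulates errors along a path resembles the hybrid argument of \cite{BBBV}.

Section~\ref{sec:setup} fixes the setting, and Section~\ref{sec:filter} constructs the filter. Section~\ref{sec:rot} proves the stability theorem. Section~\ref{sec:converse} derives the constant-composition converse, and Section~\ref{sec:main} turns it into statements about $E(R)$. Section~\ref{sec:ex} verifies the hypotheses for the two classes of channels.

\smallskip
\noindent\textbf{Note}.
The method needs noncommutativity, so it says nothing about classical channels. It also does not cover general complex channels with three or more inputs; Remark~\ref{rem:where} identifies the obstruction.

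\section{Setup and Concavity}\label{sec:setup}
We write $\|\cdot\|_1$, $\|\cdot\|_2$ and $\|\cdot\|$ for the trace, Frobenius and operator norms. The following assumption is in force throughout.

\begin{assumption}\label{ass}
$\Tr[W_xW_{x'}]>0$ for all $x,x'\in\cX$, and one of the following holds:
\begin{enumerate}
\item[(a)] all $W_x$ are real matrices in a common basis;
\item[(b)] $\cX=\{0,1\}$.
\end{enumerate}
\end{assumption}

\subsection{The Augustin mean}
The minimizer $\sigma=\sigma_{p,\alpha}$ in \eqref{eq:aug} is unique and satisfies \cite{CGH}
\begin{equation}\label{eq:fix}
\sigma^\alpha=\sum_x p_x\frac{W_x^\alpha}{z_x},\qquad z_x\triangleq\Tr\big[W_x^\alpha\sigma^{1-\alpha}\big].
\end{equation}
By uniqueness, $\sigma$ is real in case (a). Since $z_x\le1$, we have $\sigma^\alpha\succeq\sum_xp_xW_x$. Jensen's inequality then gives, for every $x$,
\[
z_x\ge\Tr[W_x\sigma]\ge\Tr[W_x\sigma^\alpha]^{1/\alpha}\ge\min_{x'}\Tr[W_xW_{x'}]^{1/\alpha}.
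\]
Hence a limit of minimizers is a minimizer, and $\sigma$ is continuous in $(p,\alpha)$.

\begin{definition}[Noncommuting pairs, admissible channels]
The pair $(p,\alpha)$ is \emph{noncommuting} if $\sigma_{p,\alpha}$ fails to commute with some $W_x$ with $p_x>0$. This is an open condition. A channel satisfying Assumption~\ref{ass} is \emph{admissible} if $(p,\alpha)$ is noncommuting whenever $I_\alpha(p)=C_\alpha$.
\end{definition}

\subsection{Parametrizing the sphere-packing curve}
Let $e^{\ell_{x,i}}$ be the nonzero eigenvalues of $W_x$, with orthonormal eigenvectors $u_{x,i}$, chosen real in case (a). Let $\sigma_y$ be the nonzero eigenvalues of $\sigma$, with orthonormal eigenvectors $f_y$. Define the probability distributions
\begin{equation}\label{eq:T}
T_x(i,y)\triangleq z_x^{-1}e^{\alpha\ell_{x,i}}\sigma_y^{1-\alpha}|\langle u_{x,i}|f_y\rangle|^2 .
\end{equation}
By \eqref{eq:fix}, $\sum_{x,i}p_xT_x(i,y)=\sigma_y$. Put
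\[
\gamma\triangleq\sum_xp_x\EE_{T_x}[\ell_{x,i}],\qquad \mu\triangleq\Tr[\sigma\log\sigma],
\]
and $\bar z\triangleq\sum_xp_x\log z_x$. Define
\begin{equation}\label{eq:RE}
R_\alpha(p)\triangleq\alpha(\gamma-\mu)-\bar z,\quad E_\alpha(p)\triangleq R_\alpha(p)+\mu-\gamma .
\end{equation}
These quantities are continuous in $(p,\alpha)$. We always pair $\alpha$ with $\rho=(1-\alpha)/\alpha$, and we set $\Phi_p(\rho)\triangleq\rho I_\alpha(p)$ and $\Phi_p(0)\triangleq0$. Since $0\le I_\alpha(p)\le\log d$, the function $\Phi_p(\rho)$ is nonnegative and jointly continuous.

\begin{lemma}[Tangent lines]\label{lem:tangent}
For $\alpha,\alpha'\in(0,1)$,
\begin{equation}\label{eq:tangent}
\Phi_p(\rho')\le E_\alpha(p)+\rho'R_\alpha(p),
\end{equation}
with equality if $\alpha'=\alpha$. Hence $\Phi_p$ is concave and nondecreasing, with derivative $R_\alpha(p)$ at $\rho$. If $(p,\alpha)$ is noncommuting and $\alpha'\ne\alpha$, then \eqref{eq:tangent} is strict, and $R_{\alpha'}(p)-R_\alpha(p)$ is nonzero with the sign of $\alpha'-\alpha$.
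\end{lemma}

\begin{proof}
We have $\Tr[W_x^{\alpha'}\sigma^{1-\alpha'}]=z_x\EE_{T_x}[(e^{\ell_{x,i}}/\sigma_y)^{\alpha'-\alpha}]$. Using $\sigma$ as a candidate in \eqref{eq:aug} and applying Jensen's inequality,
\[
\alpha'\Phi_p(\rho')\le-\bar z-(\alpha'-\alpha)(\gamma-\mu)=\alpha'E_\alpha+(1-\alpha')R_\alpha .
\]
This is \eqref{eq:tangent}, and equality holds at $\alpha'=\alpha$. So $\Phi_p$ has the continuous supergradient $R_\alpha(p)$, and it is concave and differentiable. It is nondecreasing because it is also nonnegative on $[0,\infty)$.

Suppose that equality holds for some $\alpha'\neq\alpha$, and let $p_x>0$. Then $e^{\ell_{x,i}}/\sigma_y$ is constant on the support of $T_x$. By \eqref{eq:fix}, each $u_{x,i}$ lies in the support of $\sigma$, so it is an eigenvector of $\sigma$. Thus $W_x$ commutes with $\sigma$. Finally, adding the strict inequality \eqref{eq:tangent} to the one with $\alpha$ and $\alpha'$ exchanged gives $(\rho'-\rho)(R_\alpha-R_{\alpha'})>0$.
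\end{proof}

\section{The Code Matrix and the Filter}\label{sec:filter}
Fix a code of length $n\ge2$ whose $M$ codewords $(x_{m,1},\dots,x_{m,n})$ all have composition $p$. Write $W_m=\bigotimes_kW_{x_{m,k}}$. Let $\{\Lambda_m\}$ be the decoder and $\Pe$ its average error probability. In this section and the next, $\gamma$ may be any real number.

\subsection{The weighted code matrix}
For $\mathbf i=(i_1,\dots,i_n)$, the vector $u_{m,\mathbf i}=\bigotimes_ku_{x_{m,k},i_k}$ is an eigenvector of $W_m$ with log-eigenvalue $\ell(m,\mathbf i)=\sum_k\ell_{x_{m,k},i_k}$. We use the weight
\[
\omega(\ell)\triangleq\big(1+e^{(n\gamma-\ell)/\sqrt n}\big)^{-\sqrt n},
\]
which satisfies
\begin{equation}\label{eq:omega}
2^{-\sqrt n}\min\{1,e^{\ell-n\gamma}\}\le\omega(\ell)\le\min\{1,e^{\ell-n\gamma}\}.
\end{equation}
Its logarithmic slope $s(\ell)\triangleq(\log\omega)'(\ell)$ lies in $(0,1)$, is decreasing, and is $n^{-1/2}$-Lipschitz.

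Let $J$ be the matrix with columns $\sqrt{\omega(\ell(m,\mathbf i))}\,u_{m,\mathbf i}$, indexed by the pairs $(m,\mathbf i)$. Let $J_m$ be the block of columns belonging to $m$, and put $\omega_m=J_mJ_m^*$. By \eqref{eq:omega},
\begin{equation}\label{eq:omegam}
\omega_m\preceq I,\qquad\omega_m\preceq(e^{-n\gamma}W_m)^a\quad(0<a\le1).
\end{equation}

By Naimark's theorem, after appending an ancilla in a fixed pure state, the decoder consists of orthogonal projectors $\hat\Lambda_m$. We regard $J$ as mapping into this larger space, and operators on the channel output act trivially on the ancilla. Let $U$ have the blocks $U_m=\hat\Lambda_mJ_m$, and put $F=J-U$. Then $U^*U$ is block diagonal, $\|U\|\le1$, and
\begin{equation}\label{eq:xi}
\|F\|_2^2=\sum_m\Tr[\omega_m(I-\Lambda_m)]\le\xi\triangleq e^{-n\gamma}M\Pe .
\end{equation}

\subsection{Small matrices}
For a square matrix $X$ indexed by the pairs $(m,\mathbf i)$, let $\off(X)$ be obtained by setting the diagonal blocks $m=m'$ to zero. This map does not increase $\|\cdot\|_2$, and it at most doubles $\|\cdot\|_1$ and $\|\cdot\|$.

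\begin{definition}
$X$ is \emph{$K$-small} if $X=X'+X''$ with $\|X'\|_2\le K\sqrt\xi$ and $\|X''\|_1\le K\xi$.
\end{definition}

\begin{lemma}[Small matrices]\label{lem:small}
\leavevmode
\begin{enumerate}
\item If $\|A\|\le K$, then $\off(J^*AJ)-\off(U^*AU)$ is $2K$-small.
\item If $X$ is $K$-small and $\|X\|\le K$, then $\|X\|_2\le2K\sqrt\xi$.
\item If $X$ is $K$-small and $Q$ is an orthogonal projector, then $|\Tr[QX]|\le K(\sqrt{\xi\Tr Q}+\xi)$.
\end{enumerate}
\end{lemma}

\begin{proof}
For 1), write $J^*AJ-U^*AU=(U^*AF+F^*AU)+F^*AF$ and use \eqref{eq:xi}. For 2),
\[
\|X\|_2^2=\langle X,X'\rangle+\langle X,X''\rangle\le K\sqrt\xi\,\|X\|_2+K^2\xi .
\]
Part 3) is H\"older's inequality.
\end{proof}

\subsection{The filter}
Let $B$ be a Hermitian matrix on $\mathbb C^d$ with $\|B\|\le L$, real in case (a). Let $B^{(n)}$ be the sum of $n$ copies of $B$, one on each output, and put $V_t=e^{\ii tB^{(n)}}$. For an integer $N\ge1$ and a number $\tilde\mu\in[-L,L]$, define
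\begin{equation}\label{eq:filter}
\varphi\triangleq\cos^{2N}\!\Big(\frac{B^{(n)}-n\tilde\mu}{2Ln}\Big).
\end{equation}
The binomial theorem and Hoeffding's inequality give
\begin{equation}\label{eq:fourier}
\varphi=\sum_{|j|\le N}c_jV_{j/(Ln)},\qquad|c_j|=4^{-N}\tbinom{2N}{N+j}\le e^{-j^2/N}.
\end{equation}

The sphere-packing bound can be read as a dimension count: $J^*J$ is block diagonal up to a small matrix, and its diagonal blocks are at most $I$. We will run the count with $J^*\varphi J$ instead. The filter will keep the typical subspace of $\sigma^{\otimes n}$, while noncommutativity makes it shrink the diagonal blocks exponentially. The difficulty is to show that the off-diagonal part stays small, with no loss in the exponent.

\section{Analysis: Stability Under Rotations}\label{sec:rot}
In this section all constants depend only on $W$ and $L$. Put
\[
Y_t\triangleq\off(J^*V_tJ),\qquad Z_t\triangleq\off(U^*V_tU).
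\]
The entries of $Y_t$ have product form, but its operator norm may be exponentially large. The matrix $Z_t$ has no product form, but $Z_0=0$, $\|Z_t\|\le2$ and $\|\dot Z_t\|\le2nL$. We transfer the local equations satisfied by $Y_t$ to $Z_t$.

\subsection{Local equations}
Consider the matrix positions $((m,\mathbf i),(m',\mathbf j))$. A \emph{$k$-fiber} is the set of positions obtained by fixing everything except $i=i_k$ and $j=j_k$. On a given $k$-fiber, let $x=x_{m,k}$ and $x'=x_{m',k}$. Let $\ell_1^-$ and $\ell_2^-$ be the sums of the log-eigenvalues over the other $n-1$ coordinates of the row and of the column. Define
\[
v_t(i,j)\triangleq\Big[\tfrac{\omega(\ell_1^-+\ell_{x,i})\,\omega(\ell_2^-+\ell_{x',j})}{\omega(\ell_1^-)\,\omega(\ell_2^-)}\Big]^{1/2}\langle u_{x,i}|e^{\ii tB}|u_{x',j}\rangle .
\]
On this fiber, $Y_t$ is a scalar multiple of $v_t$. Since $0<s<1$, the bracket lies between a positive constant and $1$. Since $\Tr[W_xW_{x'}]>0$, there is a constant $t_0\in(0,1]$ such that $\|v_t\|_2$ is bounded away from zero for $|t|\le t_0$. From now on $|t|\le t_0$.

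Define linear maps $\cP_k$ and $\cL_k$ that act separately on each $k$-fiber by
\[
\cP_kX=\frac{\langle v_t,X\rangle}{\|v_t\|_2^2}\,v_t,\qquad
\cL_kX=\frac{\langle v_t,X\rangle}{\|v_t\|_2^2}\,\dot v_t .
\]
For the Frobenius inner product, $\cP_k$ is an orthogonal projection, $\cL_k=\cL_k\cP_k$, and $\cL_k$ has norm $O(1)$. The product form of the entries and the product rule give
\begin{equation}\label{eq:local}
\cP_kY_t=Y_t,\qquad\dot Y_t=\sum_{k=1}^n\cL_kY_t .
\end{equation}

\begin{lemma}[Approximate local equations]\label{lem:local}
There is a constant $K_1$ such that, for every $k$,
\[
\|Z_t-\cP_kZ_t\|_2\le n^{K_1}\sqrt\xi,\quad
\Big\|\dot Z_t-\sum_{l=1}^n\cL_lZ_t\Big\|_2\le n^{K_1}\sqrt\xi .
\]
\end{lemma}

\begin{proof}
Divide the row indices into classes according to the value of $(x,\ell_1^-)$, and the column indices according to $(x',\ell_2^-)$. There are at most $|\cX|(n+1)^{|\cX|d}$ classes of each kind, and $v_t$ depends only on the two classes. Consider the partial isometries that select one class and one value of the $k$th eigenvector index, and replace that value by a prescribed one. Each of $\cP_k$ and $\cL_k$ is a linear combination, with $O(1)$ coefficients, of $n^{O(1)}$ maps $X\mapsto AXA'^*$, where $A$ and $A'$ are such partial isometries. Hence both maps have norm $n^{O(1)}$ with respect to each of $\|\cdot\|_1$, $\|\cdot\|_2$ and $\|\cdot\|$.

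By \eqref{eq:local}, the two matrices in the statement equal
\[
(1-\cP_k)(Z_t-Y_t)\quad\text{and}\quad(\dot Z_t-\dot Y_t)-\sum_l\cL_l(Z_t-Y_t).
\]
They are $n^{O(1)}$-small by part 1) of Lemma~\ref{lem:small}, applied with $A=V_t$ and $A=\dot V_t$. Their original expressions involve only $Z_t$ and $\dot Z_t$, so their operator norms are $n^{O(1)}$. Part 2) of Lemma~\ref{lem:small} completes the proof.
\end{proof}

\subsection{The growth rate}
\begin{lemma}[No first-order growth]\label{lem:growth}
If $\|Z_t\|_2>n^{K_1+1}\sqrt\xi$, then
\[
\Big|\frac{d}{dt}\log\|Z_t\|_2\Big|=O\big(n|t|+n^{3/4}\big).
\]
\end{lemma}

\begin{proof}
Let $\EE$ denote expectation over matrix positions, with probabilities proportional to the squared moduli of the entries of $Z_t$. Let $\EE_k$ denote averaging within each $k$-fiber with weights $|v_t(i,j)|^2/\|v_t\|_2^2$. Lemma~\ref{lem:local} gives $\|Z_t-\cP_kZ_t\|_2\le\|Z_t\|_2/n$, and $\cP_kZ_t$ is proportional to $v_t$ on every fiber. Therefore
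\begin{equation}\label{eq:gibbs}
\EE[h]=\EE[\EE_kh]+O(\|h\|_\infty/n)
\end{equation}
for every function $h$ of the position.

Let $\lambda_k\triangleq\operatorname{Re}\langle v_t,\dot v_t\rangle/\|v_t\|_2^2=\partial_t\log\|v_t\|_2$. This is a bounded function that is constant on $k$-fibers. Replacing $Z_t$ by $\cP_kZ_t$ and back gives
\[
\operatorname{Re}\langle Z_t,\cL_kZ_t\rangle=\|Z_t\|_2^2\big(\EE[\lambda_k]+O(1/n)\big).
\]
With the second bound of Lemma~\ref{lem:local}, we obtain
\begin{equation}\label{eq:rate}
\frac{d}{dt}\log\|Z_t\|_2=\sum_{k=1}^n\EE[\lambda_k]+O(1).
\end{equation}

\emph{Case (a).} The vectors $u_{x,i}$ and the matrix $B$ are real, so $v_{-t}=\overline{v_t}$. Thus $\log\|v_t\|_2$ is even in $t$ and has bounded second derivative. Hence $\lambda_k=O(|t|)$, and the claim follows from \eqref{eq:rate}.

\emph{Case (b).} Here the individual $\lambda_k$ need not be small, and we show that their average is. At a given position, let $\ell_1=\ell(m,\mathbf i)$, $\ell_2=\ell(m',\mathbf j)$, $s_1=s(\ell_1)$ and $s_2=s(\ell_2)$. Within a fiber, $s_1$ and $s_2$ vary by $O(n^{-1/2})$. Consider the distributions
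\[
\pi_{xx'}^{s_1,s_2}(i,j)\propto e^{s_1\ell_{x,i}+s_2\ell_{x',j}}|\langle u_{x,i}|u_{x',j}\rangle|^2 ,
\]
and let $a_{xx'}(s_1,s_2)$ and $b_{xx'}(s_1,s_2)$ be the respective means, under $\pi_{xx'}^{s_1,s_2}$, of
\[
-\operatorname{Im}\frac{\langle u_{x,i}|B|u_{x',j}\rangle}{\langle u_{x,i}|u_{x',j}\rangle}\qquad\text{and}\qquad\ell_{x,i}-\ell_{x',j}.
\]
Write $\delta_k=\ell_{x,i_k}-\ell_{x',j_k}$, where $x=x_{m,k}$ and $x'=x_{m',k}$. Then $\sum_k\delta_k=\ell_1-\ell_2$. The bracket in the definition of $v_t$ equals $e^{s_1\ell_{x,i}+s_2\ell_{x',j}}(1+O(n^{-1/2}))$, so
\begin{align}
\lambda_k&=a_{xx'}(s_1,s_2)+O(|t|+n^{-1/2}),\label{eq:lam}\\
\EE_k\delta_k&=b_{xx'}(s_1,s_2)+O(|t|+n^{-1/2}).\label{eq:del}
\end{align}

For $x=x'$ the distribution is supported on $i=j$, so $a_{xx}=b_{xx}=0$. Also $a_{10}(s_1,s_2)=-a_{01}(s_2,s_1)$, and likewise for $b$. Two binary words of the same composition have equally many coordinates of the forms $(0,1)$ and $(1,0)$; call this number $\vartheta n$. The averages over $k$ of the main terms in \eqref{eq:lam} and \eqref{eq:del} are therefore
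\begin{align*}
\bar a&=\vartheta\,[a_{01}(s_1,s_2)-a_{01}(s_2,s_1)],\\
\bar b&=\vartheta\,[b_{01}(s_1,s_2)-b_{01}(s_2,s_1)].
\end{align*}

Along the segment from $(s_2,s_1)$ to $(s_1,s_2)$, the distributions $\pi_{01}$ form an exponential family with statistic $\ell_{0,i}-\ell_{1,j}$ and fixed support. If this statistic is constant on the support, then $\bar a=\bar b=0$. Otherwise its variance, which is the derivative of $b_{01}$ in the natural parameter, is bounded below, while the derivative of $a_{01}$ is bounded. In both cases
\[
|\bar a|=O(|\bar b|),\qquad\bar b\,(s_1-s_2)\ge0 .
\]
Moreover $\bar b=0$ if $s_1=s_2$. Since $s$ is decreasing, it follows that $\bar b\,(\ell_1-\ell_2)\le0$ at every position.

The function $\bar b$ is bounded and varies by $O(n^{-1/2})$ within a fiber. Applying \eqref{eq:gibbs} to $h=\bar b\,\delta_k$ and using \eqref{eq:del},
\[
0\ge\frac1n\sum_k\EE[\bar b\,\delta_k]\ge\EE[\bar b^2]-O(|t|)\,\EE|\bar b|-O(n^{-1/2}).
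\]
Hence $\EE|\bar b|\le\EE[\bar b^2]^{1/2}=O(|t|+n^{-1/4})$. The same bound holds for $\EE|\bar a|$, and the claim follows from \eqref{eq:rate} and \eqref{eq:lam}.
\end{proof}

\begin{theorem}[Stability under rotations]\label{thm:rot}
There is a constant $K_2>0$ such that, for every constant-composition code, every decoder and all $|t|\le t_0$,
\[
\|\off(U^*V_tU)\|_2\le\exp\big(K_2nt^2+K_2n^{3/4}\big)\sqrt\xi .
\]
\end{theorem}

\begin{proof}
Since $Z_0=0$, there is a last time on the way from $0$ to $t$ at which $\|Z\|_2\le n^{K_1+1}\sqrt\xi$. Integrate Lemma~\ref{lem:growth} from that time to $t$.
\end{proof}

\begin{corollary}[Filtering is free]\label{cor:filter}
Let $\kappa\triangleq\min\{Lt_0,L^2/K_2\}$ and $N=\lfloor\kappa n\rfloor\ge1$. Then $\off(J^*\varphi J)$ is $e^{O(n^{3/4})}$-small.
\end{corollary}

\begin{proof}
The times $t=j/(Ln)$ in \eqref{eq:fourier} satisfy $|t|\le t_0$ and $K_2nt^2\le j^2/N$. Theorem~\ref{thm:rot} therefore gives
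\[
\|\off(U^*\varphi U)\|_2\le(2N+1)e^{K_2n^{3/4}}\sqrt\xi .
\]
Now apply part 1) of Lemma~\ref{lem:small} with $A=\varphi$.
\end{proof}

\begin{remark}[The role of Assumption~\ref{ass}]\label{rem:where}
Conditions (a) and (b) serve only to cancel the zeroth-order term of $\sum_k\EE[\lambda_k]$. Without them, \eqref{eq:rate} gives growth $e^{O(n|t|)}$. The Gaussian decay in \eqref{eq:fourier} cannot absorb this without a loss in the exponent.
\end{remark}

\section{A Converse for Constant-Composition Codes}\label{sec:converse}

\begin{theorem}[Extension of slope $-1$]\label{thm:converse}
Let $\cK$ be a compact set of noncommuting pairs. There are $\eta>0$, $K$ and $n_0$ with the following property. If $(p,\alpha)\in\cK$ and $n\ge n_0$, then every code of length $n$ and composition $p$ with $M\ge e^{n(R_\alpha(p)-\eta)}$ codewords satisfies
\[
\Pe\ge e^{-nE_\alpha(p)-Kn^{3/4}}\min\big\{1,\,Me^{-nR_\alpha(p)}\big\}.
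\]
\end{theorem}

\begin{proof}
Constants now depend only on $W$ and $\cK$. We take $\sigma$, $\gamma$, $\mu$ and $\bar z$ from Section~\ref{sec:setup}, and put
\[
D\triangleq e^{-n\mu},\qquad r\triangleq Me^{-nR_\alpha(p)} .
\]
By \eqref{eq:RE},
\begin{equation}\label{eq:mass}
M\exp\big(n[\bar z-\alpha\gamma-(1-\alpha)\mu]\big)=Dr .
\end{equation}

\textbf{(i) The noncommutativity gap.}
For Hermitian $A$ and $A'$,
\[
\Tr[A^2A'^2]-\Tr[(AA')^2]=\tfrac12\|AA'-A'A\|_2^2 .
\]
Let $\tilde\sigma=\sigma+\epsilon I$. At $\epsilon=0$, the identity shows that
\begin{equation}\label{eq:gap}
\bar z-\sum_xp_x\log\Tr\Big[\big(W_x^{\alpha/2}\tilde\sigma^{(1-\alpha)/2}\big)^2\Big]
\end{equation}
is positive on $\cK$. The traces are positive because $z_x>0$, so \eqref{eq:gap} is continuous in $(p,\alpha,\epsilon)$. We may thus fix $\epsilon\in(0,1/2]$ and $g>0$ such that \eqref{eq:gap} is at least $g$ on all of $\cK$.

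Take $B=\log\tilde\sigma$, $L=\log(1/\epsilon)$ and $\tilde\mu=\Tr[\sigma B]$, and note that $\tilde\mu\ge\mu$. Let $\varphi$ be the filter of Corollary~\ref{cor:filter}.

\textbf{(ii) Mass in the typical subspace.}
Fix $m$ and draw $(\mathbf i,\mathbf y)$ from $\prod_kT_{x_{m,k}}$. The three sums
\[
\ell(m,\mathbf i),\qquad\sum_k\log\sigma_{y_k},\qquad\sum_k\log(\sigma_{y_k}+\epsilon)
\]
have means $n\gamma$, $n\mu$ and $n\tilde\mu$. Their variances are $O(n)$; for the second sum this follows from $\sum_y\sigma_y\log^2\sigma_y\le d$. By Chebyshev's inequality there is a constant $K_3$ such that, with probability at least $1/2$, all three lie within $K_3\sqrt n$ of their means.

Let $\Pi$ project onto the span of the vectors $f_{\mathbf y}=\bigotimes_kf_{y_k}$ for which the last two sums lie in these ranges. Then
\[
\Tr\Pi\le De^{K_3\sqrt n},\qquad\varphi\succeq e^{-O(1)}\Pi .
\]
Expand $\Tr[\Pi\omega_m]$ as a sum of terms $\omega(\ell(m,\mathbf i))|\langle u_{m,\mathbf i}|f_{\mathbf y}\rangle|^2$. By \eqref{eq:T} and \eqref{eq:omega}, the typical terms alone give
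\[
\Tr[\Pi\omega_m]\ge\exp\big(n[\bar z-\alpha\gamma-(1-\alpha)\mu]-O(\sqrt n)\big).
\]
Let $Q$ project onto the range of $J^*\Pi J$, so that $\Tr Q\le\Tr\Pi$. Summing over $m$ and using \eqref{eq:mass},
\begin{equation}\label{eq:lower}
\Tr[QJ^*\varphi J]\ge e^{-O(1)}\Tr[J^*\Pi J]\ge Dr\,e^{-O(\sqrt n)} .
\end{equation}

\textbf{(iii) The diagonal blocks.}
Let $\Pi'$ be the spectral projector of $B^{(n)}$ for $[n(\tilde\mu-g/2),\infty)$. The argument of the cosine in \eqref{eq:filter} has norm at most $1$, and $\cos\tau\le e^{-\tau^2/2}$ for $|\tau|\le1$. Hence
\[
\varphi\preceq\theta I+\Pi',\qquad\theta\triangleq e^{-Ng^2/(16L^2)} .
\]
We also have $\Pi'\preceq(e^{-n(\mu-g/2)}\tilde\sigma^{\otimes n})^{(1-\alpha)/2}$. The quantity $\Tr[(AA')^2]$ is monotone in each of the positive semidefinite matrices $A$ and $A'$. So \eqref{eq:omegam} with $a=\alpha/2$, together with \eqref{eq:gap} and \eqref{eq:mass}, gives
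\[
\sum_m\|J_m^*\Pi'J_m\|_2^2=\sum_m\Tr[(\Pi'\omega_m)^2]\le Dr\,e^{-ng/2}.
\]
Since $\|J_m\|\le1$, the Cauchy--Schwarz inequality yields
\begin{equation}\label{eq:diag}
\Tr\Big[Q\bigoplus_mJ_m^*\varphi J_m\Big]\le De^{O(\sqrt n)}\big(\theta+\sqrt r\,e^{-ng/4}\big).
\end{equation}

\textbf{(iv) The off-diagonal blocks.}
Set
\[
\eta\triangleq\min\Big\{\frac{\kappa g^2}{32L^2},\frac g4\Big\}.
\]
By hypothesis $r\ge e^{-n\eta}$. So $\theta=O(re^{-n\eta})$ and $\sqrt r\,e^{-ng/4}\le re^{-ng/8}$. For $n\ge n_0$, the right side of \eqref{eq:diag} is therefore less than half of the right side of \eqref{eq:lower}. The rest must come from $\off(J^*\varphi J)$. Corollary~\ref{cor:filter} and part 3) of Lemma~\ref{lem:small} give
\[
Dr\le e^{O(n^{3/4})}\big(\sqrt{D\xi}+\xi\big).
\]
Thus $\xi\ge Dr\min\{1,r\}\,e^{-O(n^{3/4})}$. Finally $\Pe=e^{n\gamma}\xi/M$, and $e^{n\gamma}Dr/M=e^{-nE_\alpha(p)}$ by \eqref{eq:RE}.
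\end{proof}

\section{The Reliability Function}\label{sec:main}
Let $E(R,p)$ be the supremum of the error exponents of sequences of constant-composition codes whose compositions tend to $p$ and whose rates are asymptotically at least $R$. From any sequence of codes we may keep the better half of the codewords, then those of the most frequent composition, and then pass to a subsequence. This shows that $E(R)\le\sup_pE(R,p)$.

Put $\Esp(R,p)\triangleq\sup_{\rho\ge0}[\Phi_p(\rho)-\rho R]$, so that $\Esp(R)=\max_p\Esp(R,p)$ for $R>R_\infty$. In this range the supremum over $\rho$ is attained in a bounded interval, locally uniformly in $R$ and uniformly in $p$. Hence $\Esp(R,p)$ is jointly continuous there. Dalai and Winter \cite{DW} proved that $E(R,p)\le\Esp(R-\varepsilon,p)$ for $0<\varepsilon<R$, so
\begin{equation}\label{eq:DW}
E(R,p)\le\Esp(R,p)\qquad(R>R_\infty).
\end{equation}

Apply Theorem~\ref{thm:converse} to a compact neighborhood of a noncommuting pair $(p,\alpha)$. We obtain an $\eta>0$ such that, for all $(p',\alpha')$ near $(p,\alpha)$,
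\begin{equation}\label{eq:new}
E(R,p')\le E_{\alpha'}(p')+R_{\alpha'}(p')-R
\end{equation}
whenever $R_{\alpha'}(p')-\eta<R\le R_{\alpha'}(p')$.

\begin{theorem}[Reliability below the critical rate]\label{thm:main}
Let $W$ be admissible and $R_\infty<R_0<C$.
\begin{enumerate}
\item If $\Esp(R_0)=\Er(R_0)$, then $E=\Er$ on an open interval containing $R_0$.
\item If $\Esp(R_0)>\Er(R_0)$, then $E(R_0)<\Esp(R_0)$.
\end{enumerate}
\end{theorem}

\begin{proof}
We claim that for every $p$ there is a $c>0$ such that
\begin{equation}\label{eq:claim}
E(R,p')\le\max\{\Er(R),\,\Esp(R_0)-c\}
\end{equation}
for all $(R,p')$ near $(R_0,p)$. By compactness of the simplex, the same bound then holds for $E(R)$, with a single $c$, for all $R$ near $R_0$. Part 2) follows by taking $R=R_0$. Part 1) follows from the continuity of $\Er$ and the inequality $E\ge\Er$.

If $\Esp(R_0,p)<\Esp(R_0)$, then \eqref{eq:claim} follows from \eqref{eq:DW} and continuity. Otherwise $\Phi_p(\rho)-\rho R_0=\Esp(R_0)>0$ for some $\rho>0$. For the corresponding order we have $I_\alpha(p)=C_\alpha$, so $(p,\alpha)$ is noncommuting. Lemma~\ref{lem:tangent} gives $R_\alpha(p)=R_0$.

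\emph{Case $\alpha<1/2$.} Choose $\alpha'\in(\alpha,1/2)$ so close to $\alpha$ that \eqref{eq:new} applies and $R_0<R_{\alpha'}(p)<R_0+\eta$. This is possible by Lemma~\ref{lem:tangent} and continuity. Since $\rho'>1$,
\begin{align*}
E_{\alpha'}(p)+R_{\alpha'}(p)-R_0&<E_{\alpha'}(p)+\rho'(R_{\alpha'}(p)-R_0)\\
&=\Phi_p(\rho')-\rho'R_0\le\Esp(R_0).
\end{align*}
Now \eqref{eq:new} and continuity give \eqref{eq:claim}.

\emph{Case $\alpha\ge1/2$.} If $R\ge R_{1/2}(p')$, then $\rho''\mapsto\Phi_{p'}(\rho'')-\rho''R$ is nonincreasing on $[1,\infty)$. So $\Esp(R,p')\le\Er(R)$, and \eqref{eq:DW} gives \eqref{eq:claim}. When $\alpha>1/2$, Lemma~\ref{lem:tangent} gives $R_{1/2}(p)<R_0$, so this covers all $(R,p')$ near $(R_0,p)$. When $\alpha=1/2$, the remaining nearby points satisfy $R_{1/2}(p')-\eta<R<R_{1/2}(p')$. For them, \eqref{eq:new} with $\alpha'=1/2$ gives
\[
E(R,p')\le I_{1/2}(p')-R\le C_{1/2}-R\le\Er(R).\qedhere
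\]
\end{proof}

\begin{corollary}[Full-rank channels]\label{cor:full}
Let $W$ be admissible with all $W_x\succ0$. Then $R_\infty=0<\Rcr<C$, and there is an $\eta>0$ such that $E(R)=\Er(R)$ for all $R\in[\Rcr-\eta,C]$.
\end{corollary}

\begin{proof}
Taking $\sigma=I/d$ in \eqref{eq:aug} shows that $R_\infty=0$. Let $p$ attain $C_{1/2}$. By Lemma~\ref{lem:tangent}, the derivative of $\Phi_p$ is nonnegative, and at $\rho=1$ it differs from its value at every other point. Two consequences follow.

First, $\Phi_p(2)>\Phi_p(1)=C_{1/2}$. Every $\Phi_{p'}$ is nondecreasing, so $\Er(R)\le C_{1/2}$. Hence $\Esp(R)>\Er(R)$ for small $R>0$, and $\Rcr>0$.

Second, $\Phi_p(\rho)/\rho>\Phi_p(1)$ for $0<\rho<1$, so $C>C_{1/2}$. For $R\ge C_{1/2}$, the orders $\alpha<1/2$ contribute nothing positive to $\Esp(R)$. Hence $\Rcr\le C_{1/2}<C$.

By continuity $\Esp(\Rcr)=\Er(\Rcr)$, and Theorem~\ref{thm:main} applies at $R_0=\Rcr$.
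\end{proof}

\begin{remark}
With activated non-signaling assistance, the reliability function equals $\Esp$ \cite{OTB}. For admissible channels, part 2) of Theorem~\ref{thm:main} shows that this assistance strictly increases the exponent at every rate in $(R_\infty,C)$ where $\Esp>\Er$.
\end{remark}

\section{Admissible Channels}\label{sec:ex}

\subsection{Binary inputs}
\begin{corollary}\label{cor:bin}
Every binary-input channel with $W_0W_1\ne W_1W_0$ is admissible.
\end{corollary}

\begin{proof}
Noncommuting states are not orthogonal, so Assumption~\ref{ass} holds. Since $C_\alpha>0$, a maximizing $p$ has full support. By \eqref{eq:fix}, $\sigma^\alpha$ is a combination of $W_0^\alpha$ and $W_1^\alpha$ with positive coefficients, so it does not commute with $W_0$.
\end{proof}

As an example, suppose also that $W_0$ and $W_1$ are exchanged by a unitary, with no condition on their rank. The uniform input $p$ then attains every $C_\alpha$, by concavity and symmetry. Lemma~\ref{lem:tangent} gives $R_\infty<\Rcr=R_{1/2}(p)<C$. At order $1/2$, the capacity is $-\log\min_{p'}\sum_{x,x'}p'_xp'_{x'}\Tr[\sqrt{W_x}\sqrt{W_{x'}}]$, the quadratic case of the trace-power program in \cite{LC}. Theorem~\ref{thm:main} therefore gives
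\[
E(R)=\log\frac{2}{1+\Tr[\sqrt{W_0}\sqrt{W_1}]}-R
\]
for $\Rcr-\eta\le R\le\Rcr$, whereas $\Esp(R)>E(R)$ for $R<\Rcr$.

\subsection{Real outputs}
\begin{corollary}\label{cor:real}
For all $d\ge2$ and $|\cX|\ge2$, Lebesgue-almost every channel with real outputs is admissible and has full rank.
\end{corollary}

\begin{proof}
Almost every such channel has the following two properties.
\begin{enumerate}
\item The outputs have full rank and distinct simple spectra. No eigenvector of one output is orthogonal to an eigenvector of another.
\item There is no $\alpha\in(0,1)$ at which $\Tr W_x^\alpha$ takes the same value for three distinct inputs.
\end{enumerate}
For 2), note that two states with distinct spectra agree at only countably many $\alpha$, by analyticity. For each such $\alpha$, the third state must lie in a level set of $\Tr W^\alpha$, which is null. Fubini's theorem then applies.

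Suppose that $I_\alpha(p)=C_\alpha$ and that $\sigma$ commutes with every $W_x$ with $p_x>0$. There are at least two such inputs, because $C_\alpha>0$. By 1), $\sigma$ is diagonal in the eigenbases of both, and all overlaps between these bases are nonzero. Hence $\sigma=I/d$. If $p$ had exactly two support points, \eqref{eq:fix} would force their outputs to commute, contrary to 1). So $p$ has at least three.

The minimizer in \eqref{eq:aug} is unique and continuous, so $I_\alpha$ has gradient $(\log z_x)/(\alpha-1)$. At a maximizer this is constant on the support of $p$. As $z_x=d^{\alpha-1}\Tr W_x^\alpha$, this contradicts 2).
\end{proof}

\section{Conclusion}
For noncommuting full-rank binary-input channels and for almost all real channels, the reliability function continues to equal the random-coding exponent below the critical rate. On this larger range of rates it can be computed from the Petz--R\'enyi capacities of order at least $1/2$, and the sphere-packing exponent is exact only where it agrees with the random-coding exponent. The interval obtained here is controlled by the commutator gap \eqref{eq:gap}, and we have not tried to optimize it. Its true endpoint remains open. So do the cases of general complex channels with three or more inputs, and of noncommuting channels whose optimal Augustin mean commutes with the outputs.

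\end{document}
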